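# Speed Two Suffices for Contiguous Bandwidth and Storage Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithms that place requests as disjoint rectangles in the time/bandwidth plane often start from a schedule that only bounds the total bandwidth in use. They then pay for contiguity by rejecting requests or by widening the channel. We ask whether one can pay with time instead.

We prove that halving the durations is always enough. For arbitrary request sizes, and even if the capacity varies with time, every request can be given a fixed contiguous band during an uninterrupted half of its original interval. No request is rejected and no bandwidth is added. The algorithm is offline and runs in near-linear time.

For time-varying capacity the factor 2 is optimal, and it is NP-hard to achieve a smaller constant even when a packing at the original speed exists. The factor 2 is also the exact threshold for assigning power-of-two requests to buddy blocks, or to several power-of-two channels without migration. For one channel of constant capacity with unrestricted positions, the threshold lies between 3/2 and 2, and it equals 3/2 when the durations are powers of three.

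## 1 Introduction

Leonardi, Marchetti-Spaccamela and Vitaletti [LMV00] study the booking of a satellite channel. A request needs a number of adjacent frequency slots for a given duration, somewhere between a release time and a deadline. Serving it means drawing a rectangle in the time/bandwidth plane. Their Rectangle Packing (RP) problem asks for disjoint rectangles of maximum total benefit.

Their algorithm is built around two constraints. The *bandwidth constraint* says that the requests running at any moment have total size at most the capacity. The stronger *packing constraint* says that each request keeps one contiguous band for its whole duration. The algorithm first meets the weaker constraint, and then discards requests to meet the stronger one. Bar-Noy et al. [BBF+01] proceed similarly.

Since RP lets the scheduler choose when a request runs, there is another way to close the gap.

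> Suppose that a schedule meets the bandwidth constraint. By what factor must the durations be shortened so that **all** its requests can be packed in the **same** bandwidth, each within its original time interval?

We call this factor the *speed*. It may be read as a faster transmission rate on the same frequency slots. Its inverse is the fraction of its booked time that can be promised to every user. We have not found this question in the literature, although it is close to three well studied ones.

The first concerns Dynamic Storage Allocation, where the intervals are fixed and contiguity is paid for with space. Gergov [Ger96, Ger99] showed that three times the maximum load suffices, and Buchsbaum et al. [BKK+04] showed that the factor tends to 1 when all requests are small. In the online setting, Bender et al. [BCF+26] pay by splitting requests into fragments.

The second concerns the Storage Allocation Problem, where the intervals are fixed and the capacity varies with time. Its relaxation to the bandwidth constraint is Unsplittable Flow on a Path. Mömke and Wiese [MW15] showed that a solution of the relaxation splits into a constant number of packings (see also [KKW22]), so that contiguity can be paid for with a constant fraction of the benefit. They also study capacity augmentation [MW20].

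The third concerns parallel tasks that must run on consecutive processors. This requirement can increase the optimal makespan [BDGS15]. For independent tasks the increase is at most a factor 2, by Steinberg's theorem [Ste97]. That theorem repacks the tasks freely, so it does not preserve release times, individual deadlines or precedence constraints. See [GKM14] for the problem with precedence constraints.

Extra speed is a standard resource in scheduling [KP00]. For example, Megow and Zondervan [MZ26] show that speed 2 removes the need for migration among preemptive sequential jobs. There, one fast machine simulates two slow ones by alternating between them. This is not possible in RP, where a request cannot be interrupted.

**Results of the paper.** We prove that speed 2 always suffices on a single channel, whatever the sizes, the durations and the capacity profile (Theorem 3.5). The standard device of trimming intervals to dyadic ones gives speed 4 (Section 2). The table shows the least speed that works for every instance of each kind.

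| Setting | Least speed | Theorems |
|---|---|---|
| One channel, time-varying capacity | 2 | 3.5, 4.2 |
| Several channels, sizes and constant capacities powers of two, starting from a schedule that may migrate requests | 2 | 6.1, 6.2 |
| One channel, sizes and constant capacity powers of two, buddy positions | 2 | 6.1, 6.2 |
| One channel, constant capacity, durations powers of three | 3/2 | 5.1, 5.2 |
| One channel, constant capacity | between 3/2 and 2 | 3.5, 5.1 |

We do not determine the value in the last row. In the first row the factor 2 is also a computational barrier. For every fixed $s<2$, it is NP-hard to find a packing at speed $s$ even if one exists at speed 1 (Theorem 4.3).

One consequence involves no extra speed. Every non-preemptive schedule of parallel tasks can be made contiguous while at most doubling *each* completion time and respecting all release times and precedence constraints (Corollary 3.7). The factor 2 known for the makespan of independent tasks therefore holds task by task.

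Our intermediate solutions, in which rectangles may overlap, come from earlier work. The sweep of Section 3.1 is a streamlined form of Gergov's construction of 2-allocations [Ger96], which Ren and Tang [RT16] carried out under a varying profile. The placement rule of Section 6 is the stable placement of [LMV00]. What we add is that the overlaps in such solutions all disappear when each rectangle is contracted towards a suitable instant, together with the lower bounds.

**Structure of the paper.** Section 2 gives the definitions. Section 3 presents the algorithm for speed 2 and its consequences. Section 4 proves the lower bounds for varying capacity. Section 5 deals with constant capacity, and Section 6 with multiple channels.

## 2 The RP problem at speed $s$

Request $i$ has a window $[r_i,d_i)$, a size $b_i>0$, a duration $l_i>0$ and a benefit $\omega_i$, all given by integers. It is *tight* if $l_i=d_i-r_i$. At time $t$ the channel offers the band $[0,B(t))$. The *profile* $B$ is a right-continuous step function with non-negative integer values, given by its finitely many breakpoints. In [LMV00] it is constant.

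A *bandwidth schedule* consists of a set of requests and, for each of them, an interval $I_i=[a_i,e_i)$ of length $l_i$ inside its window, such that

$$\mathrm{load}(t):=\sum_{i:\,t\in I_i} b_i\ \le\ B(t)\qquad\text{for all } t .$$

A *packing at speed* $s\ge 1$ consists of a set of requests and, for each of them, a half-open interval $J_i$ of length $l_i/s$ inside its window and a *base* $f(i)\ge 0$. The *band* of $i$ is $F_i=[f(i),f(i)+b_i)$. The rectangles $J_i\times F_i$ must be pairwise disjoint, and $f(i)+b_i\le B(t)$ must hold for all $t\in J_i$. The RP problem asks for a packing at speed 1 of maximum benefit.

A packing *refines* a bandwidth schedule if it contains the same requests and $J_i\subseteq I_i$ for every $i$. Our algorithms produce refinements with integer bases. Our lower bounds allow real bases and use only tight requests, so they apply to every packing of those requests.

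A family of intervals is *laminar* if any two of its members are disjoint or nested. We recall a standard fact.

**Lemma 2.1** *If the intervals $J_i$ form a laminar family, there are bases such that, at every time $t$, the bands of the requests with $t\in J_i$ partition $[0,\sum_{i:t\in J_i}b_i)$.*

**Proof:** Order the requests by non-increasing length of $J_i$. Let $f(i)$ be the total size of the earlier requests $j$ with $J_j\supseteq J_i$. For any $t\in J_i$, these are exactly the earlier requests running at time $t$. ■

Every interval of length $l$ contains a dyadic interval longer than $l/4$, a fact used in scheduling for instance in [BFF+13]. Dyadic intervals are laminar, so Lemma 2.1 yields a refinement at speed 4. The algorithm of the next section does not make the intervals laminar.

## 3 An algorithm for speed two

We first assign bands to the requests at their full duration. The rectangles may overlap, but each request must have its whole band to itself at some instant.

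**Definition 3.1** *An anchored solution for a bandwidth schedule gives every request $i$ a base $f(i)\ge 0$ and an anchor $t_i\in I_i$ such that*

1. *$f(i)+b_i\le B(t)$ for all $t\in I_i$;*
2. *if $j\neq i$ and $t_i\in I_j$, then $F_i\cap F_j=\emptyset$.*

The algorithm has two steps:

1. Compute an anchored solution.
2. Contract each interval by a factor 2 towards its anchor.

### 3.1 Obtaining an anchored solution

Let $P$ consist of all the endpoints $a_i,e_i$ and all the breakpoints of $B$. Each point $p\in P$ is either *open* or *closed*, and has a *level* $h(p)$. Initially every point is open, $h(p)=B(p)$, and no request is placed. The following iteration is repeated until all points are closed.

1. Select an open point $p$ of maximum level.
2. If there is an unplaced request $i$ such that $p$ is the only open point in $I_i$, place one such request. That is, set $t_i=p$ and $f(i)=h(p)-b_i$, and then lower $h(p)$ to $f(i)$.
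3. If there is no such request, close $p$.

Each iteration places a request or closes a point, so the algorithm terminates. Placing a request lowers the level of its anchor only.

**Lemma 3.2** *At the beginning of the iteration that places request $i$, we have $f(i)+b_i\le h(q)$ for every $q\in P\cap I_i$.*

**Proof:** Levels never increase and points never reopen. Hence the maximum level of an open point does not increase from one iteration to the next. In the iteration that places $i$, this maximum is $f(i)+b_i$.

For $q=t_i$ the statement holds with equality. Every other $q\in P\cap I_i$ was closed in an earlier iteration. At that time $h(q)$ was the maximum level, and it has not changed since. ■

**Lemma 3.3** *The algorithm computes an anchored solution.*

**Proof:** The interval $I_i$ contains the point $a_i\in P$, and the last open point of $I_i$ cannot be closed while $i$ is unplaced. So every request is placed.

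At any stage, $h(p)$ equals $B(p)$ minus the total size of the requests anchored at $p$ so far. All these requests run at time $p$, so $h(p)\ge B(p)-\mathrm{load}(p)\ge 0$. Therefore all bases are non-negative.

For condition 1, take $t\in I_i$ and let $q$ be the largest point of $P$ with $q\le t$. Then $q\in I_i$ and $B(q)=B(t)$. The level of $q$ never exceeds $B(q)$, so Lemma 3.2 gives $f(i)+b_i\le B(t)$.

For condition 2, let $j\ne i$ and $t_i\in I_j$. There are two cases.

- *Request $j$ is placed after $i$.* By then $h(t_i)\le f(i)$. Lemma 3.2, applied to $j$ and $q=t_i$, gives $f(j)+b_j\le f(i)$.
- *Request $j$ is placed before $i$.* At that time $t_i$ is still open, and $t_j$ is the only open point in $I_j$. Hence $t_j=t_i\in I_i$. The first case, with the roles exchanged, gives $f(i)+b_i\le f(j)$.

In both cases the bands are disjoint. ■

### 3.2 Obtaining a packing

Given an anchored solution, we keep the bases and set

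$$J_i=\left[\frac{a_i+t_i}{2},\ \frac{e_i+t_i}{2}\right). \tag{1}$$

**Lemma 3.4** *For any anchored solution, the intervals (1) define a packing at speed 2 that refines the schedule.*

**Proof:** The interval $J_i$ has length $l_i/2$, and it lies in $I_i$ because $a_i\le t_i<e_i$. By condition 1 its rectangle lies below the profile.

Consider distinct requests $i,j$ whose bands intersect. By condition 2, $t_i\notin I_j$ and $t_j\notin I_i$. In particular the anchors differ, say $t_i<t_j$. Since $t_i<e_j$ and $t_i\notin I_j$, we have $t_i<a_j$. Since $t_j>a_i$ and $t_j\notin I_i$, we have $e_i\le t_j$. Adding the two inequalities gives

$$\frac{e_i+t_i}{2}<\frac{a_j+t_j}{2},$$

so $J_i$ ends before $J_j$ starts. ■

**Theorem 3.5** *Every bandwidth schedule, under any profile, is refined by a packing at speed 2. The packing can be computed with $O(N\log N)$ arithmetic operations and comparisons, where $N$ is the number of requests plus the number of breakpoints of the profile.*

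**Proof:** Existence follows from Lemmas 3.3 and 3.4.

For the running time, keep the open points in a linked list sorted by time and in a heap ordered by level. Store each unplaced request at the first open point of its interval, in a mergeable heap ordered by $e_i$.

Let $p^+$ be the open point following $p$, or $+\infty$ if there is none. The requests eligible in step 2 are those stored at $p$ with $e_i\le p^+$, so it suffices to inspect the minimum of one heap. When $p$ is closed, every request stored there contains $p^+$, and we merge its heap, if non-empty, into that of $p^+$. There are $O(N)$ iterations, each costing $O(\log N)$. ■

### 3.3 Consequences

Theorem 3.5 can be applied to the output of any algorithm for the bandwidth constraint, with no loss of benefit.

**Corollary 3.6** *Let $\mathrm{OPT}_{\mathrm{bw}}$ be the maximum benefit of a bandwidth schedule, which is at least the optimum of RP. A $\rho$-approximation algorithm for $\mathrm{OPT}_{\mathrm{bw}}$ yields a packing at speed 2 of benefit at least $\mathrm{OPT}_{\mathrm{bw}}/\rho$.*

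For tight requests and an arbitrary profile, computing $\mathrm{OPT}_{\mathrm{bw}}$ is Unsplittable Flow on a Path. This problem has a polynomial time approximation scheme [GMW22], so one can take $\rho=1+\epsilon$ there.

Now consider tasks on $m$ identical processors, where task $i$ uses $b_i$ processors for $l_i$ units of time. A schedule is *contiguous* if every task runs on a fixed set of consecutively numbered processors.

**Corollary 3.7** *Take a non-preemptive schedule in which task $i$ runs in $[a_i,e_i)$, with $a_i\ge0$. There is a contiguous schedule on the same processors, with the same durations, in which task $i$ runs inside $[2a_i,2e_i)$. It respects all the release times and precedence constraints that the first schedule respects.*

**Proof:** Apply Theorem 3.5 with $B\equiv m$ and multiply all times by 2. This restores the durations, and the integer bases identify the processors. No task starts earlier than before. If $e_i\le a_j$, then $i$ now ends by $2e_i\le 2a_j$, and hence no later than $j$ starts. ■

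Thus contiguity costs at most a factor 2 for the makespan, for the weighted sum of completion times, and for every monotone norm of the completion times. The same holds when the number of processors of each task may be chosen, since the conversion keeps that choice.

## 4 Lower bounds for varying capacity

Fix $s\in[1,2)$ and an integer $K\ge (1+s)/(2-s)$. The *chain* consists of $K$ tight requests of size 1. For $k=1,\dots,K$, request $k$ has window $W_k$, and in the middle of this window lies its *gate* $G_k$:

$$W_k=[(k-1)K+1,\ (k+1)K),\qquad G_k=[kK,\ kK+1).$$

Every instant belongs to at most two windows, and $W_k$ is the only window that meets $G_k$.

**Lemma 4.1** *Let $J_k\subseteq W_k$ be any execution intervals for the chain at speed $s$. Then $J_k\supseteq G_k$ for every $k$, and two of the intervals intersect.*

**Proof:** Each $J_k$ has length $(2K-1)/s\ge K+1$, by the choice of $K$. It therefore starts no later than $kK-1$ and ends no earlier than $kK+2$, so it contains $G_k$.

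The total length of the $K$ intervals is at least $K(K+1)$. They all lie in $[1,K(K+1))$, which is shorter. ■

**Theorem 4.2** *For every $s\in[1,2)$ there is a bandwidth schedule, with unit sizes and a profile with values in $\{1,2\}$, whose requests have no packing at speed $s$. This remains true if the profile is multiplied by any $\beta\in[1,2)$.*

**Proof:** Take the chain, with $B=1$ on the gates and $B=2$ elsewhere. The bandwidth constraint holds.

In a packing under the profile $\beta B$, every request runs through its gate, so its band lies in $[0,\beta)$. Any two unit bands in this range intersect. The execution intervals must then be pairwise disjoint, contrary to Lemma 4.1. ■

This instance has no packing at speed 1. One might hope to do better than speed 2 on instances that do have one. The next theorem rules this out for polynomial time algorithms, unless P = NP.

**Theorem 4.3** *Fix $s\in[1,2)$. Given tight requests that meet the bandwidth constraint under a time-varying profile, it is NP-hard to distinguish between the following cases:*

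1. *all the requests can be packed at speed 1;*
2. *the requests cannot all be packed at speed $s$.*

**Proof:** We reduce from the NP-complete problem Partition [GJ79]. Given positive integers $c_1,\dots,c_m$ with even sum $2H$, it asks whether some of them sum to $H$.

Take the chain, whose length $K$ is a constant, and split every gate into two halves. The profile is $H+1$ on the first half of each gate and $2H+1$ everywhere else. For each gate add the following tight requests:

- one request of size $H$, whose window is the first half;
- $m$ requests of sizes $c_1,\dots,c_m$, whose window is the second half.

The bandwidth constraint holds. Doubling all times makes the data integral.

Suppose that a partition exists. Give the odd requests of the chain base 0 and the even ones base $H$. Consecutive requests then have disjoint bands, all below the profile. In an odd gate, stack the added requests above the chain request. In an even gate, give the request of size $H$ base 0, and stack the two parts of the partition in $[0,H)$ and in $[H+1,2H+1)$. This is a packing at speed 1.

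Conversely, consider a packing at speed $s$. By Lemma 4.1, chain request $k$ runs throughout $G_k$. At some instant it shares the range $[0,H+1)$ with a request of size $H$, so its base is 0 or $H$. Two chain requests overlap in time, so some chain request $k$ has base $H$.

Each of the $m$ requests in the second half of $G_k$ runs for more than half of their common window. Hence all of them run at its midpoint. At that instant their bands are disjoint and lie in $[0,H)\cup[H+1,2H+1)$. Their sizes add up to $2H$, so the sizes of those in $[0,H)$ add up to $H$. ■

## 5 The constant capacity case

When the capacity is constant, requests can be stacked against both edges of the channel. If the gates of Section 4 were simulated by short wide requests, the chain could pass them by alternating between the two edges. We therefore use a chain in which each request crosses two gates.

**Theorem 5.1** *For every $s\in[1,3/2)$ there is a bandwidth schedule on a channel of constant capacity 6, with all durations powers of three, whose requests have no packing at speed $s$.*

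**Proof:** Choose $K$ such that $K-1$ is a power of three and $3(K-1)/s\ge 2K+1$. This is possible because $3/s>2$, and it implies $K\ge4$.

For $k=1,\dots,2K+1$, create a tight request $k$ with window

$$W_k=[(k-1)K+3,\ (k+2)K),$$

which has length $3(K-1)$. The sizes $b_1,b_2,\dots$ are $1,1,2,2,1,1,2,2,\dots$, so that $\{b_{k-1},b_{k+1}\}=\{1,2\}$.

Let $G_k=[kK,kK+3)$. For $k=2,\dots,2K+1$, add a tight *blocker* with window $G_k$ and size $6-b_{k-1}-b_k$. Among the windows $W_j$, only $W_{k-1}$ and $W_k$ meet $G_k$, so the load there is 6. At all other times at most three requests run, each of size at most 2. The bandwidth constraint therefore holds.

Suppose that there is a packing at speed $s$. Since $J_k$ has length at least $2K+1$, it contains both $G_k$ and $G_{k+1}$.

**Claim 5.1** *For $2\le k\le 2K$, request $k$ touches an edge of the channel, that is, $f(k)\in\{0,6-b_k\}$.*

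**Proof:** Let $M=6-b_k\in\{4,5\}$. While the blocker of $G_k$ runs, its band and those of requests $k-1$ and $k$ partition $[0,6)$. So $f(k)$ is the total size of a subset of the other two requests:

$$f(k)\in\{0,\ b_{k-1},\ M-b_{k-1},\ M\}.$$

The blocker of $G_{k+1}$ gives the same statement with $b_{k+1}$ in place of $b_{k-1}$. For $M\in\{4,5\}$, the sets $\{0,1,M-1,M\}$ and $\{0,2,M-2,M\}$ have only $0$ and $M$ in common. ■

For $2\le k<2K$, requests $k$ and $k+1$ both run during $G_{k+1}$, so they touch opposite edges. Hence the $K$ requests $2,4,\dots,2K$ all touch the same edge and must be disjoint in time. Their execution intervals have total length at least $2K^2+K$. They all lie in $[K+3,(2K+2)K)$, which has length $2K^2+K-3$. This is a contradiction. ■

For durations that are powers of three, this bound is attained by the familiar device of two shifted grids. We use one grid for each edge of the channel.

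**Theorem 5.2** *On a channel of constant capacity, every bandwidth schedule whose durations are powers of three is refined by a packing at speed 3/2.*

**Proof:** For request $i$, let $u_i=l_i/3$ and $k_i=\lceil a_i/u_i\rceil$, and set

$$J_i=[k_iu_i,\ (k_i+2)u_i).$$

This interval has length $2l_i/3$. It lies in $I_i$ because $a_i\le k_iu_i<a_i+u_i$. Call the request *even* or *odd* according to the parity of $k_i$.

The interval of an even request joins two consecutive even multiples of $u_i$. That of an odd request joins two consecutive odd multiples. An even multiple of $3u$ is an even multiple of $u$, and an odd multiple of $3u$ is an odd multiple of $u$. So the intervals in each of the two classes form a laminar family.

Apply Lemma 2.1 to both classes, and reflect the bands of the odd class so that they are stacked downwards from the capacity $B$. At time $t$ the two stacks have total height at most $\mathrm{load}(t)\le B$, so they are disjoint. ■

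For arbitrary durations on a channel of constant capacity, Theorems 3.5 and 5.1 leave the threshold between 3/2 and 2.

## 6 The multiple channel case

We now consider $m$ channels of constant capacities $B_1\ge\dots\ge B_m$. In a packing, each request receives one channel and one band within it. If a schedule already assigns the requests to channels, Theorem 3.5 applies to each channel separately.

For the rest of the section all sizes and capacities are powers of two, as in the aligned version of [LMV00]. In this case we can start from a weaker object. A *migratory schedule* consists of intervals $I_i$ as before, such that at each instant the running requests can be distributed among the channels without exceeding any capacity. The distribution may change from one instant to the next. A request fits only in a channel at least as large as itself, so every migratory schedule satisfies

$$\sum_{i:\ t\in I_i,\ b_i\ge b} b_i\ \le\ C(b):=\sum_{c:\ B_c\ge b}B_c\qquad\text{for all } t \text{ and } b. \tag{2}$$

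A *buddy packing* is a packing in which the base of each request, within its channel, is a multiple of its size.

**Theorem 6.1** *If all sizes and capacities are powers of two, every migratory schedule is refined by a buddy packing at speed 2, which can be found in polynomial time.*

**Proof:** Lay the channels one above another, largest first, to form a single band of height $\sum_c B_c$. We build an anchored solution in this band, placing the full rectangles $I_i\times F_i$ in order of non-increasing size.

Let $\mathrm{support}(t)$ be the least $y\ge0$ such that $(t,y)$ lies in no rectangle placed so far. To place request $i$, choose $t_i\in I_i$ of maximum support and set $f(i)=\mathrm{support}(t_i)$. The support is a step function whose breakpoints are endpoints of the intervals, so this takes polynomial time.

Assume inductively that each earlier request has a base that is a multiple of its size. Then every earlier band is a union of blocks $[kb_i,(k+1)b_i)$. It follows that $f(i)$ is a multiple of $b_i$, which continues the induction. It also follows that no earlier rectangle meets $\{t_i\}\times F_i$.

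Once $i$ is placed, $\mathrm{support}(t_i)\ge f(i)+b_i$, and supports never decrease. So every later request $j$ with $t_i\in I_j$ gets a base $f(j)\ge f(i)+b_i$. This proves condition 2 of Definition 3.1.

At time $t_i$, the range $[0,f(i))$ is covered by earlier requests, all of size at least $b_i$. Adding request $i$ itself and using (2), we get $f(i)+b_i\le C(b_i)$. This gives condition 1.

The range $[0,C(b_i))$ consists of the channels of capacity at least $b_i$, and their boundaries are multiples of $b_i$. Hence $F_i$ lies in a single channel, at an offset that is a multiple of $b_i$. Lemma 3.4 now gives the packing, since it does not change the bands. ■

The factor is optimal already in two very small cases.

**Theorem 6.2** *For every $s\in[1,2)$ there is a set of tight requests of sizes 1 and 2 such that*

1. *on two channels of capacity 2, the requests form a migratory schedule but have no packing at speed $s$;*
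2. *on one channel of capacity 4, they form a bandwidth schedule but have no buddy packing at speed $s$.*

**Proof:** Take the chain of Section 4. For each gate $G_k$, add a tight request of size 2 with window $G_k$. Add also a tight *long* request of size 1 with window $[-D,D)$, where $D$ is an integer with $(2/s-1)D\ge K(K+1)$. At speed $s$ the long request necessarily runs throughout $[0,K(K+1))$, which contains all the other windows.

During a gate, one request of size 2 and two of size 1 are running. At all other times at most three requests are running, each of size 1. So the requests form a migratory schedule on two channels of capacity 2, and their load is at most 4.

Suppose that they have a packing at speed $s$ on the two channels, with the long request on the first. Each request of size 2 must then use the second channel, which it fills. By Lemma 4.1, chain request $k$ runs throughout $G_k$, so it must use the first channel. By the same lemma, two chain requests run at the same time. Together with the long request they exceed the capacity of the first channel. This proves the first statement.

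In a buddy packing on a channel of capacity 4, every band of size at most 2 lies in $[0,2)$ or in $[2,4)$. Such a packing would be a packing on two channels of capacity 2, so the second statement follows. ■
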